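# Triply Exponential Overshoot of the Wang-Elia Algorithm for Distributed Optimization with Nonconvex Local Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bin, Notarnicola and Parisini proved that the Wang-Elia algorithm is exponentially input-to-state stable when the local costs have Lipschitz gradients and only their sum is strongly convex. Their overshoot constant depends on the network alone, but their stepsize shrinks with the convexity modulus. We determine the price of removing this restriction. Fix a stepsize below a threshold that depends only on the network and on the Lipschitz constant. The worst-case overshoot over all such costs on $\mathbb R^m$ is then finite, and it grows as $\exp\exp\exp(\Theta(m))$. The lower bound holds for every constant stepsize, on every connected network with at least two agents, and with exact gradients. It extends to the Gradient Tracking and to a class of linear time-invariant algorithms in which agents can disagree. The examples attaining it are extremely ill-conditioned.

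## I. Introduction

### A. Problem Overview and Literature Review

A group of $N\ge2$ agents, linked by a connected undirected graph, must minimize
$$F(\theta):=\frac1N\sum_{i=1}^N f_i(\theta),\qquad \theta\in\mathbb R^m,\tag{1}$$
and agent $i$ can evaluate only $\nabla f_i$. Two constant-stepsize methods for this task are the Wang-Elia algorithm [2] and the Gradient Tracking [3].

Bin, Notarnicola and Parisini [1] analyzed the former when each $\nabla f_i$ is $\ell$-Lipschitz and $F$ is strongly convex with modulus $\mu_F$. The local costs may be nonconvex. For stepsizes $\gamma<\gamma^\star$ they obtained an input-to-state stability (ISS) estimate of the form
$$|s^t|_{\mathcal A^\star}\le\alpha\mu^t|s^0|_{\mathcal A^\star}+\rho\max_{k<t}|w^k|,\qquad \mu<1.\tag{2}$$
Here $s$ is the state, $w$ is a perturbation, and $\mathcal A^\star$ is the set of optimal equilibria. They treat $m=1$ and note that the result carries over to every $m$.

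In their proof the overshoot constant $\alpha$ depends only on the network, whereas $\gamma^\star=O(\mu_F/\ell^2)$. Centralized gradient descent needs no such restriction: its overshoot is one for every $\gamma\le1/\ell$. It is therefore natural to ask whether (2) holds with both $\gamma$ and $\alpha$ independent of $\mu_F$.

Other analyses with nonconvex local costs do not answer this question. They use diminishing stepsizes [4], or growth conditions on $F$ whose constants enter the bounds [5], [6]. On the geometric side, gradient curves of convex functions have length at most $2^{O(m\log m)}$ times their initial distance to a minimizer [7]–[9]. Finite length is also known for self-contracted curves in any finite-dimensional norm [10], and for a relaxation with a parameter below $1/m$ [11]. A distributed algorithm deviates from the gradient direction by an angle that is small but independent of $m$. We show that this produces a much faster growth.

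### B. Contribution

The main result, Theorem 1, is a lower bound on the overshoot that is triply exponential in $m$. It starts at dimensions that are only logarithmic in $1/(\gamma\ell)$. It covers every algorithm made of an averaging integrator and a stable linear filter, provided that identical gradients keep the agents in agreement and different gradients can separate them.

Theorem 2 shows that three exponentials suffice for exact algorithms of this form when $\gamma\ell$ is small. It also gives convergence when $F$ is merely convex and has a minimizer. Thus the stepsize restriction of [1] can be removed in each dimension with an $\alpha$ that is uniform over the costs, and we determine the order of $\log\log\log\alpha$.

### C. Notation

We write $|\cdot|$ for the Euclidean and spectral norms, and $\mathbf 1:=(1,\dots,1)\in\mathbb R^N$. The columns of $S\in\mathbb R^{N\times(N-1)}$ form an orthonormal basis of $\mathbf 1^\perp$. Matrices act blockwise on tuples of vectors of $\mathbb R^m$. For $x=(x_1,\dots,x_N)$, we let $\bar x$ be the average of the $x_i$ and $\Phi(x):=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$. Time is a superscript, and $s^+$ is the next value of $s$. A matrix is Schur if its spectral radius is less than one. The length of a sequence is the sum of the distances between consecutive terms. Logarithms are natural.

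## II. The Wang-Elia Algorithm at a Fixed Stepsize

### A. The Algorithm and a Class Containing It

The algorithm studied in [1] is
$$x^+=(I-K)x-Kz-\gamma\Phi(x),\qquad z^+=z+Kx,\tag{3}$$
with additive perturbations. Here $K=K^\top$ is a weighted Laplacian with kernel $\operatorname{span}\mathbf 1$ and spectrum in $[0,1)$. The average of $z$ affects no other variable. As in [1], we drop it and set $\theta:=\bar x$ and $\eta:=(S^\top x,S^\top z)$. With perturbation $w=(w_\theta,w_\eta)$, this gives
$$\theta^+=\theta-\gamma\overline{\Phi(x)}+w_\theta,\qquad \eta^+=A\eta-\gamma B\Phi(x)+w_\eta,\qquad x=\mathbf 1\theta+C\eta,\tag{4}$$
where $K_\perp:=S^\top KS$ and
$$A=\begin{bmatrix}I-K_\perp&-K_\perp\\K_\perp&I\end{bmatrix},\qquad B=\begin{bmatrix}S^\top\\0\end{bmatrix},\qquad C=\begin{bmatrix}S&0\end{bmatrix}.$$
Each eigenvalue $k\in(0,1)$ of $K_\perp$ gives two eigenvalues of $A$ of squared modulus $1-k+k^2$. Hence $A$ is Schur.

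From now on, (4) denotes a system with *any* real matrices $(A,B,C)$ of compatible sizes and $A$ Schur. Let $R_j:=CA^{j-1}B$ for $j\ge1$. We use three properties.

* **(P1)** Identical gradients preserve agreement: $R_j\mathbf 1\in\operatorname{span}\mathbf 1$ for all $j$.
* **(P2)** Agents can disagree: $S^\top R_j\ne0$ for some $j$.
* **(P3)** The algorithm is exact: $C(I-A)^{-1}BS=0$.

Algorithm (3) has all three, since $B\mathbf 1=0$, $R_1=SS^\top$ and $C(I-A)^{-1}B=0$.

### B. Standing Assumptions

**Assumption 1.** Each $f_i$ is differentiable and $\nabla f_i$ is $\ell$-Lipschitz.

**Assumption 2.** $F$ is strongly convex.

These are the assumptions of [1]. No lower bound is imposed on $\mu_F$.

### C. The Optimal Locus and the Overshoot

We measure the state $s=(\theta,\eta)$ by $|s|^2:=N|\theta|^2+|\eta|^2$. We let $|s|_{\mathcal A^\star}$ be its distance to
$$\mathcal A^\star:=\{(\theta,\eta)\mid\nabla F(\theta)=0,\ \eta=-\gamma(I-A)^{-1}B\Phi(\mathbf 1\theta)\}.$$
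Under (P3), the points of $\mathcal A^\star$ are equilibria with $x=\mathbf 1\theta$. For (3), this distance is the one used in [1].

The *worst-case overshoot* $\alpha_m(\gamma,\ell)$ is the supremum of $|s^t|_{\mathcal A^\star}/|s^0|_{\mathcal A^\star}$. It is taken over all costs on $\mathbb R^m$ satisfying Assumptions 1 and 2, all unperturbed solutions with $s^0\notin\mathcal A^\star$, and all $t$. Any $\alpha$ that is valid in (2) for all these costs is at least $\alpha_m(\gamma,\ell)$.

### D. Main Results and Discussion

**Theorem 1.** *Suppose that (P1) and (P2) hold. There is $c>0$, depending only on $(A,B,C)$, with the following property. Let $\gamma,\ell>0$ and $m\ge m_0:=c\log(2+1/(\gamma\ell))$. Then there are $C^\infty$ costs on $\mathbb R^m$ satisfying Assumptions 1 and 2, with $\nabla f_i(0)=0$ for all $i$, and a point $\theta^0\neq0$, such that the unperturbed solution from $(\theta^0,0)$ satisfies, at some time $t$,*
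$$\min\{|\theta^t|,|x_1^t|,\dots,|x_N^t|\}\ge\exp\exp\big(2^{(m-m_0)/4}\big)\,|\theta^0|.$$
*In particular, $\alpha_m(\gamma,\ell)\ge\exp\exp(2^{(m-m_0)/4})$.*

For the converse bound, define
$$\Lambda_m:=\big(2^7(4m)^m\big)^{19^m}.$$

**Theorem 2.** *Suppose that (P3) holds. There are $\epsilon^\star,c>0$, depending only on $(A,B,C)$, such that the following statements hold for every $m$, under Assumption 1, whenever $0<\gamma\ell\le\epsilon^\star$.*

1. *If $F$ is convex and has a minimizer, every unperturbed solution has length at most $c\,e^{4\Lambda_m}|s^0|_{\mathcal A^\star}$ and converges to a point of $\mathcal A^\star$.*
2. *Under Assumption 2, estimate (2) holds with $\alpha=c\,e^{4\Lambda_m}$, for some $\mu<1$ and $\rho>0$ that may depend on $\gamma$ and on the costs.*

Consequently, under (P1)–(P3) and for fixed $\gamma\ell\in(0,\epsilon^\star]$,
$$\frac{\log2}{4}\le\liminf_{m\to\infty}\frac{\log\log\log\alpha_m}{m}\le\limsup_{m\to\infty}\frac{\log\log\log\alpha_m}{m}\le\log19.\tag{5}$$

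For (3), the solution in Theorem 1 starts in consensus and with $z^0=0$, which is the equilibrium value of $z$. The overshoot is thus not caused by a poor initialization of the integral action. Nor does a moderately smaller stepsize help: a rule $\gamma=\gamma(\ell,m)$ that keeps $\alpha_m$ below $\exp\exp(2^{m/8})$ must make $\gamma\ell$ exponentially small in $m$.

Theorem 1 does not contradict [1], where $\gamma$ is chosen after the costs. Indeed, Section V-C also shows that for $\gamma\ell\le\epsilon^\star$ the overshoot is $O(\sqrt{\ell/\mu_F})$ in every dimension. The examples must therefore be extremely ill-conditioned.

Both disagreement and local nonconvexity are needed. With $C=0$, the estimates follow gradient descent. Suppose instead that (P3) holds and every $f_i$ is convex. Let tildes denote deviations from a point of $\mathcal A^\star$, and let $A^\top QA-Q=-I$. By cocoercivity, the increment of $N|\tilde\theta|^2+\tilde\eta^\top Q\tilde\eta$ is at most
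$$-|\tilde\eta|^2+c\gamma|\tilde\eta||\tilde\Phi|-\big(2/(\gamma\ell)-c\big)\gamma^2|\tilde\Phi|^2,$$
with $c$ depending only on $(A,B,C)$. This is nonpositive for small $\gamma\ell$, so the overshoot is then bounded independently of $m$.

## III. Connections with the Gradient Tracking and Other Algorithms

In the coordinates used in [1], the Gradient Tracking with mixing matrix $I-K$ reads
$$x^+=(I-K)x+z-\gamma\Phi(x),\qquad z^+=(I-K)z+\gamma K\Phi(x),\qquad \bar z^0=0.$$
On the invariant subspace $\bar z=0$, it has the form (4) with
$$A=\begin{bmatrix}I-K_\perp&I\\0&I-K_\perp\end{bmatrix},\qquad B=\begin{bmatrix}S^\top\\-K_\perp S^\top\end{bmatrix},\qquad C=\begin{bmatrix}S&0\end{bmatrix}.$$
Again $B\mathbf 1=0$, $R_1=SS^\top$ and $C(I-A)^{-1}B=0$, so (5) applies. Here the ISS statement covers only perturbations that preserve $\bar z=0$, in agreement with the fragility found in [1].

More generally, Van Scoy and Lessard [12] describe a linear time-invariant algorithm through transfer functions $H_\lambda(\mathsf z)$ from gradients to estimates, one for each Laplacian eigenvalue $\lambda$. Suppose that these are rational and strictly proper, that $H_0(\mathsf z)+\gamma/(\mathsf z-1)$ is stable for some $\gamma>0$, and that $H_\lambda$ is stable for $\lambda\ne0$. Realizing the stable parts gives (4) with (P1). Property (P3) says that $H_\lambda(1)=0$ for $\lambda\neq0$. Property (P2) fails only if all these $H_\lambda$ vanish identically. Within this class, constant momentum and additional filtering cannot avoid Theorem 1 unless the agents agree exactly at every gradient evaluation.

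## IV. Overshoot Analysis

This section proves Theorem 1. Parts A and B construct a polygon that travels very far while descending almost normally through nested half-spaces. Parts C–E make the algorithm follow it.

### A. Long Oblique Paths

An *$\varepsilon$-path* consists of points $p_0,\dots,p_T$ and unit normals $n_1,\dots,n_T$ such that:

* **(a)** $p_{k-1}-p_k$ is nonzero and makes an angle at most $\varepsilon$ with $n_k$;
* **(b)** $\langle n_k,p_j-p_k\rangle\le0$ for all $j>k$;
* **(c)** $\langle n_k,n_{k+1}\rangle>0$ for $k<T$.

Its *ratio* is its length divided by its diameter. We specify normals up to positive factors.

The construction starts from a lacunary helix, of the kind used for snowflake embeddings [13]. We recall that exponentially long gradient curves have been reported informally by S. Bubeck, and we claim no novelty for this first step.

**Lemma 1.** *For every integer $d\ge1$ and every $\varepsilon>0$, there is an $\varepsilon$-path in $\mathbb R^{2d+1}$ with ratio at least $\frac12(5/4)^{d/2}$.*

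*Proof.* Let $v_k^2:=\frac14(5/4)^{k-1}$, so that $1+\sum_{k\le j}v_k^2=(5/4)^j$. For $t\in[0,1]$, set
$$y(t):=\big(t,\ (v_k2^{-k}\cos2^kt,\ v_k2^{-k}\sin2^kt)_{k=1}^d\big).$$
This curve has speed $(5/4)^{d/2}$ and squared diameter at most $1+4\sum_kv_k^24^{-k}<2$. Moreover,
$$\langle y'(t),y(t+\tau)-y(t)\rangle=\tau+\sum_{k=1}^dv_k^22^{-k}\sin(2^k\tau).$$
For $\tau\in(0,1]$, let $j\in\{0,\dots,d\}$ be largest with $2^j\tau\le1$. The term $\tau$ and the terms with $k\le j$ sum to at least $\frac45\tau(5/4)^j$. If $j<d$, the other terms have total modulus at most $\frac13(5/4)^j2^{-j}<\frac23\tau(5/4)^j$. The inner product is therefore positive.

Take $p_k:=y(k/T)$ with normal $-y'(k/T)$. Then (b) holds, and (a), (c) and the ratio bound hold for large $T$. ∎

The next lemma nearly squares the ratio using four more dimensions. A small copy of the given path is run many times, and the permitted angular error carries it from one site of a grid to the next. The sites are lifted to a paraboloid, as in [14], so that a tilted half-space separates each run from all later ones.

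**Lemma 2.** *Let $0<\delta\le1/10$. If $\mathbb R^m$ contains an $\varepsilon$-path with ratio $\Lambda\ge2\delta^{-3}$, then $\mathbb R^{m+4}$ contains an $(\varepsilon+5\delta)$-path with ratio at least $\delta^6\Lambda^2$.*

*Proof.* Normalize the given path $y_0,\dots,y_T$, with normals $n_k$, to have diameter $1$ and $y_T=0$. Let $L_k$ be the length of $y_0,\dots,y_k$. Set
$$q:=\lfloor\delta^3\Lambda\rfloor\ge2,\qquad M:=q^3-1,\qquad\beta:=\delta/(2q^2).$$
Enumerate the grid $\{1/q,\dots,1\}^3$ as $\xi_0,\dots,\xi_M$, with consecutive points at distance $1/q$. In $\mathbb R^4$, with last basis vector $e_4$, define
$$P_j:=(\xi_j,\delta|\xi_j|^2),\qquad Q_j:=P_j+\beta e_4.$$
For $j<M$, let $c_j:=\frac34\xi_j+\frac14\xi_{j+1}$ and consider the affine function
$$D_j(\xi,\zeta):=\zeta-2\delta\langle c_j,\xi\rangle+\delta|c_j|^2-\frac{9\delta}{16q^2}.$$
The quantity $16q^2|\xi_i-c_j|^2$ equals $1$ for $i=j$, equals $9$ for $i=j+1$, and is at least $17$ otherwise. Hence
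$$D_j(Q_j)=D_j(P_{j+1})=0,\qquad D_j(Q_{j+1})=\beta,\qquad D_j(Q_i)>D_j(P_i)\ge\beta\quad(i\ge j+2).\tag{6}$$
The gradient $g_j:=(-2\delta c_j,1)$ of $D_j$ has norm at most $2$ and makes an angle at most $4\delta$ with $e_4$.

The new path performs the following two operations for $j=0,\dots,M-1$.

* *Run $j$* visits the points $\big(\delta\beta y_k,\ Q_j+(L_k/\Lambda)(P_{j+1}-Q_j)\big)$ for $k=0,\dots,T$. Its $k$th step has normal $(n_k,-\delta g_j)$.
* *Reset $j$* is one step from $(0,P_{j+1})$ to $(\delta\beta y_0,Q_{j+1})$, with normal $(0,-g_j)$. Its endpoint starts the next run, if there is one.

We check (a). Since $P_{j+1}-Q_j$ is orthogonal to $g_j$, its norm is at most $3/(2q)$. In a step of a run, the norm of the second component divided by that of the first is thus at most
$$\frac{3}{2q\Lambda\delta\beta}=\frac{3q}{\delta^2\Lambda}\le3\delta.$$
The normal is within angle $2\delta$ of $(n_k,0)$, so the total angle is at most $\varepsilon+5\delta$. In a reset, the reversed step and the normal are within angles $\delta$ and $4\delta$ of $(0,-e_4)$.

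We check (b). For step $k$ of run $j$ and a later point $(Y,W)$, the required inequality is
$$\langle n_k,Y-\delta\beta y_k\rangle\le\delta D_j(W).$$
Within the same run, $D_j(W)=0$ and the inequality is inherited from the given path. After the run, $D_j(W)\ge\beta$ by (6), while $|Y-\delta\beta y_k|\le\delta\beta$. For reset $j$, the requirement is again $D_j(W)\ge\beta$.

Property (c) follows from $\langle n_k,n_{k+1}\rangle>0$ and $\langle g_i,g_j\rangle>0$. Finally, the new diameter is at most $2$, and the new length is at least
$$M\delta\beta\Lambda\ge\tfrac7{16}q\delta^2\Lambda\ge\tfrac7{32}\delta^5\Lambda^2\ge2\delta^6\Lambda^2.\qquad∎$$

### B. From Length to Escape

Call an $\varepsilon$-path *strict* if
$$\langle n_k,p-p_k\rangle<0\qquad\text{for all }k\text{ and all }p\in\{0,p_{k+1},\dots,p_T\}.\tag{7}$$
The origin will be the minimizer of $F$. The third exponential comes from placing a long path on a cone with apex at the origin.

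**Lemma 3.** *Let $0<\delta\le1/10$. If $\mathbb R^m$ contains an $\varepsilon$-path with ratio $\Lambda$, then $\mathbb R^{m+1}$ contains a strict $(\varepsilon+5\delta)$-path with $|p_T|>\frac12e^{\delta^2\Lambda/2}|p_0|>0$.*

*Proof.* Normalize the given path to have diameter $\delta$ and $y_T=0$. By (b), $\beta_k:=\langle n_k,y_k\rangle\in[0,\delta]$. Let $l_k:=|y_k-y_{k-1}|$, $\tau_0:=1$ and $\tau_k:=\tau_{k-1}(1+\delta l_k)$. Take $p_k:=\tau_k(y_k,1)$ with normal $(n_k,-\beta_k)$.

The inner product of this normal with $p_j$ is $\tau_j\langle n_k,y_j-y_k\rangle$. It vanishes for $j=k$ and is nonpositive for $j>k$, which proves (b). Property (c) follows from $\beta_k\ge0$. Moreover,
$$p_k-p_{k-1}=\tau_{k-1}\big[(y_k-y_{k-1},0)+\delta l_k(y_k,1)\big].$$
Steps are thus tilted by at most $2\delta$, and normals by at most $\delta$. Also, $1\le|p_0|<2$ and $|p_T|=\tau_T\ge e^{\delta^2\Lambda/2}$.

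To obtain (7), move each $p_k$ with $k\ge1$ by $\delta'/k$ along its unit normal. For small $\delta'>0$, the stated bounds on the angles and on $|p_T|/|p_0|$ hold. ∎

**Proposition 1.** *For each $\varepsilon\in(0,1/2]$ there is $m_1=O(\log(1/\varepsilon))$ such that every $\mathbb R^m$ with $m\ge m_1$ contains a strict $\varepsilon$-path with*
$$|p_T|>\Gamma|p_0|>0,\qquad\Gamma:=\exp\exp\big(2^{(m-m_1)/4}\big).$$

*Proof.* Let $\delta_i:=2^{-i}\varepsilon/20$, so that $\sum_{i\ge0}5\delta_i=\varepsilon/2$. Lemma 1, with $d=O(\log(1/\varepsilon))$, gives an $(\varepsilon/2)$-path with ratio $X_0\ge2^6e\,\delta_0^{-6}$.

Apply Lemma 2 with $\delta_0,\delta_1,\dots$ in turn, and call the resulting ratios $X_1,X_2,\dots$. The numbers $u_i:=2^{-6}\delta_i^6X_i$ satisfy $u_0\ge e$ and $u_{i+1}\ge u_i^2$. Hence $u_i\ge\exp(2^i)$, and Lemma 2 remains applicable at each stage.

After $i$ stages, apply Lemma 3 with $\delta_i$. This gives a strict $\varepsilon$-path in dimension $2d+2+4i$ with $|p_T|/|p_0|>\frac12e^{32u_i}>\exp\exp(2^i)$. Take $m_1:=2d+6$ and $i:=\lfloor(m-2d-2)/4\rfloor$, and pad with zero coordinates. ∎

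### C. The Global Cost

We first fix the constants. Let $\mathsf R:=\sum_j|R_j|<\infty$. By (P1) and (P2), there are a lag $j_0$, a unit vector $v\perp\mathbf 1$ and two agents, labelled $1$ and $2$, with
$$\Delta:=(R_{j_0}v)_1-(R_{j_0}v)_2>0.$$
Choose an integer $P>j_0$ with $\sum_{j>P}|R_j|\le\Delta/8$.

A *bump* with center $x$, radius $\varrho$ and slope $u$ is the function
$$y\mapsto\langle u,y-x\rangle\,\varphi(|y-x|^2/\varrho^2),$$
where $\varphi$ is a fixed smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Its gradient equals $u$ within distance $\varrho/2$ of $x$, and its support lies in the open ball of radius $\varrho$. Its Hessian has norm at most $C_0|u|/\varrho$, with $C_0$ independent of $m$.

Choose $c_1\in(0,1]$ such that
$$c_1\mathsf R\le\min\{1/20,\Delta/8\},\qquad16C_0c_1\le\min\{1,\Delta\},\tag{8}$$
and set
$$a:=c_1\min\{1,\gamma\ell\},\qquad\varepsilon:=a^2/(2NP).$$
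Take the path of Proposition 1 for this $\varepsilon$. We have $m_1\le m_0$ if the constant in Theorem 1 is large enough. Fix a point $p^\sharp$ in the open last segment with $|p^\sharp|>\Gamma|p_0|$. It suffices to drive the algorithm from $p_0$ to an arbitrarily small neighborhood of $p^\sharp$.

We turn the half-spaces into a convex function by the classical device of rapidly increasing slopes; see, e.g., [15]. Let $G_{T+1}:=0$ and $\sigma_{T+1}:=0$. For $k=T,\dots,1$, define
$$\lambda_k(\theta):=G_{k+1}(p_k)+\sigma_k\langle n_k,\theta-p_k\rangle,\qquad G_k:=\max\{\lambda_k,G_{k+1}\}.$$
By (c) and (7), we can choose $\sigma_k$ so large that $\sigma_k\cos\varepsilon>\sigma_{k+1}$ and
$$\sigma_k\langle n_k,n_{k+1}\rangle>\sigma_{k+1}\quad\text{if }k<T,\tag{9}$$
$$\sigma_k\langle n_k,p_k-p\rangle>\sigma_{k+1}|p_k-p|\quad\text{for }p\in\{0,p_{k+1},\dots,p_T\}.\tag{10}$$
The function $G_{k+1}$ is $\sigma_{k+1}$-Lipschitz, so $\lambda_k>G_{k+1}$ on $[p_{k-1},p_k)$. By concavity, (10) extends to every $p\ne p_k$ in the convex hull of $0,p_k,\dots,p_T$. At these points $\lambda_k<G_{k+1}$.

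Let $G:=G_1=\max\{\lambda_1,\dots,\lambda_T,0\}$. Let $\Omega_k$ be the open convex set where $\lambda_k$ is the only maximal piece. The preceding inequalities give three facts.

* The open $k$th segment lies in $\Omega_k$, and $p_0\in\Omega_1$.
* For $1\le k<T$, the only maximal pieces at $p_k$ are $\lambda_k$ and $\lambda_{k+1}$.
* $G$ vanishes near the origin.

Let $G^{(r)}$ be the convolution of $G$ with a standard mollifier supported in the ball of radius $r$. For small $r$, it is convex, nonnegative and zero near the origin. Its gradient at $x$ is a convex combination of the gradients of the pieces that are maximal somewhere within distance $r$ of $x$. Define
$$F_0:=r^2G^{(r)}/\gamma.$$
In the rest of this section, $O(\cdot)$ and $o(\cdot)$ refer to $r\to0$ with everything else fixed. The Lipschitz constant of $\nabla F_0$ is $O(r)$, hence at most $\ell/4$ for small $r$.

### D. A Steered Trajectory

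We now run the algorithm with artificial gradient errors. Part E will realize them as exact gradients, in the manner of a resisting oracle [16].

Since $\tan\varepsilon\le a^2/(NP)$, the vector $p_{k-1}-p_k$ is a positive multiple of
$$n_k+\frac{b_k}{NP}e_k,\qquad\text{with } e_k\perp n_k,\quad|e_k|=1,\quad0\le b_k\le a^2.$$
Put $d_k:=r^2\sigma_k$. Start the unperturbed system (4) at $(p_0,0)$, and replace $\gamma\nabla f_i(x_i^t)$ by
$$\phi_i^t:=\gamma\nabla F_0(x_i^t)+u_i^t.$$
Then
$$\theta^{t+1}=\theta^t-\overline{\phi^t},\qquad x^t=\mathbf 1\theta^t-\sum_{j=1}^tR_j\phi^{t-j}.\tag{11}$$

Divide time into blocks of $P$ steps. Let $\Omega_k^r$ be the convex set of points whose open $2r$-ball lies in $\Omega_k$. A block starting at time $t$ has *type $k$* if $t\ge1/r$ and $\theta^t\in\Omega_k^r$. A block with no type is *idle*. In a block of type $k$ starting at $t$, we apply two pulses:
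$$u_i^t:=d_k\,a\,v_ie_k\quad\text{for all }i,\qquad u_1^{t+j_0}:=d_kb_ke_k.$$
All other $u_i^t$ vanish. The first pulse, called *separating*, has zero average and pulls agents $1$ and $2$ apart. The second, called *steering*, moves the average sideways.

All inputs are $O(r^2)$. By (11), so are $\theta^{t+1}-\theta^t$ and $x_i^t-\theta^t$. Hence there is $c'>0$ such that, within $c'/r$ steps of a block of type $k$,
$$\theta^t\in\Omega_k,\qquad\gamma\nabla F_0(x_i^t)=d_kn_k\ \text{ for all }i,\qquad\text{all pulses have type }k.\tag{12}$$
In particular, such a block moves $\theta$ by $-d_k(Pn_k+b_ke_k/N)$, a positive multiple of $p_k-p_{k-1}$.

**Lemma 4.** *For small $r$, there is a time $t^*$ with $\theta^{t^*}=p^\sharp+O(r)$, and $G(\theta^t)$ is nonincreasing up to $t^*$.*

*Proof.* We show by induction that a block of type $k$ starts within $O(r)$ of $p_{k-1}$. For $k=1$, this is the first block starting at or after time $1/r$.

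From such a block, the starting points advance along a ray parallel to the $k$th segment for as long as they remain in $\Omega_k^r$. The convex set $\Omega_k$ contains a fixed ball around the midpoint of the segment and has $p_k$ in its closure. For $0<\tau\le1/2$, it therefore contains a ball of radius proportional to $\tau$ around $p_k+\tau(p_{k-1}-p_k)$. Taking $\tau$ to be a large multiple of $r$, we find a point of the ray that lies in $\Omega_k^r$ and within $O(r)$ of $p_k$. By convexity, the ray stays in $\Omega_k^r$ up to that point. For $k=T$, this gives $t^*$.

For $k<T$, let
$$\chi:=\frac{\lambda_k-\lambda_{k+1}}{|\sigma_kn_k-\sigma_{k+1}n_{k+1}|}.$$
In a fixed neighborhood of $p_k$, a block has type $k$ if $\chi\ge2r$ at its start, has type $k+1$ if $\chi\le-2r$, and is idle otherwise. The affine function $\chi$ is positive on the open $k$th segment and vanishes at $p_k$. So the first idle block starts within $O(r)$ of $p_k$.

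Each step of an idle block there equals $-r^2$ times a convex combination of $\sigma_kn_k$ and $\sigma_{k+1}n_{k+1}$. By (9), both vectors have positive inner product with $\nabla\chi$. Each such step thus reduces $\chi$ by at least a constant times $r^2$. After $O(1/r)$ steps, of total displacement $O(r)$, a block of type $k+1$ starts. This completes the induction.

During these idle steps, both $\lambda_k$ and $\lambda_{k+1}$ decrease, by (c). Every other step lies in some $\Omega_k$ and reduces $G$ by exactly $d_k\sigma_k$, because $e_k\perp n_k$. ∎

**Lemma 5.** *Let $t\le t^*$ belong to a block of type $k$. For small $r$, uniformly in $t$:*

1. *$|x_i^t-x_1^t|\le d_k/8$ for all $i$;*
2. *$|x_i^{t'}-x_1^t|\ge3d_k/4$ for all $i$ and all $t'\le t^*$ with $t'\ne t$;*
3. *$|x_1^t-x_2^t|\ge a\Delta d_k/4$ if $t$ is a steering time.*

*Proof.* By (P1), $\sum_jR_j\mathbf 1=\beta\mathbf 1$ for a scalar $\beta$. Inputs older than $c'/(2r)$ steps contribute $o(r^2)$ to (11). For $t'=t+O(1)$, (12) therefore gives
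$$x_i^{t'}=\theta^{t'}-\beta d_kn_k-y_i^{t'}d_ke_k+o(d_k).\tag{13}$$
Here $y^{t'}\in\mathbb R^N$ is the response of the filter $(R_j)$ to the recent pulse amplitudes, so $|y_i^{t'}|\le a\mathsf R\le1/20$. This proves the first claim.

At a steering time, the latest separating pulse has lag $j_0$, and the earlier ones have lags larger than $P$. By (8),
$$y_1^t-y_2^t\ge a\Delta-2a\Delta/8-2a^2\mathsf R\ge a\Delta/2.$$
This proves the third claim.

If the second claim fails, then $\theta^{t'}-\theta^t=O(r^2)$, so $G(\theta^{t'})-G(\theta^t)=O(r^2)$. Now $G$ is monotone along the trajectory and drops by $r^2\sigma_k^2$ at each step covered by (12). Hence $t'=t+O(1)$. But then (13) gives $|\langle n_k,x_i^{t'}-x_1^t\rangle|=|t-t'|d_k+o(d_k)$, a contradiction. ∎

### E. The Local Costs

Start with $f_i:=F_0$ for all $i$. For each pulse of type $k$ at a time $t\le t^*$, modify the costs as follows.

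* For a separating pulse, let $h$ be the bump with center $x_1^t$, radius $d_k/4$ and slope $d_kae_k/\gamma$. Add $v_ih$ to each $f_i$.
* For a steering pulse, let $h$ be the bump with center $x_1^t$, radius $a\Delta d_k/4$ and slope $d_kb_ke_k/\gamma$. Add $h$ to $f_1$ and subtract it from $f_2$.

Neither operation changes the sum of the costs. Since $a\Delta\le2c_1\mathsf R\le1$, the second claim of Lemma 5 shows that the supports are disjoint and contain no evaluation point from another time. They lie in the sets $\Omega_k$, so they also avoid the origin.

By the first claim, every agent evaluates a separating bump where its gradient equals its slope. By the third, agent $2$ evaluates outside the support of a steering bump. Hence $\gamma\nabla f_i(x_i^t)=\phi_i^t$ for all $i$ and $t\le t^*$. Up to time $t^*$, the steered trajectory is thus the true unperturbed solution for these costs.

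The Hessians of the two kinds of bumps are bounded by $4C_0a/\gamma$ and $4C_0a/(\Delta\gamma)$. By (8), both bounds are at most $\ell/4$. So each $\nabla f_i$ is $(\ell/2)$-Lipschitz and vanishes at $0$.

Fix $r$ so small that $\theta^{t^*}$ and all $x_i^{t^*}$ have norm larger than $\Gamma|p_0|$. Finally, add $\mu_0|\cdot|^2/2$ to every $f_i$, with $0<\mu_0\le\ell/2$. Assumptions 1 and 2 now hold, and $\mathcal A^\star=\{(0,0)\}$. The state at time $t^*$ depends continuously on $\mu_0$, so the strict inequalities persist for small $\mu_0$. This proves Theorem 1. ∎

## V. Stability Analysis

This section proves Theorem 2. We first bound the length of descent sequences, and then show that $\theta$ is such a sequence after a transient.

### A. Length Versus Diameter

The next proof averages support functions, as in the mean-width argument of Manselli and Pucci [7]. The averaging is done on subspaces of increasing dimension.

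**Lemma 6.** *Let $q_0,\dots,q_T\in\mathbb R^m$ have distinct consecutive terms, length $L$ and diameter $D$. Suppose that for each $t\ge1$ there is a unit vector $n_t$ with $\langle n_t,q_t-q_j\rangle\ge\frac12|q_t-q_{t-1}|$ for all $j<t$. Then $L\le\Lambda_mD$.*

*Proof.* Let $h_t(u):=\max_{j\le t}\langle u,q_j\rangle$. For an index interval $I=[a,b]$, let $|I|$ be the length of $q_a,\dots,q_b$. A *$(k,\kappa)$-frame* on $I$ consists of vectors $u_1,\dots,u_k$ in the unit ball and an index $t\in I$ such that
$$|u_1\wedge\dots\wedge u_k|\ge\kappa,\qquad\langle u_i,q_t\rangle\ge h_a(u_i)+\kappa|I|\quad\text{for all }i.$$
The first quantity is the $k$-volume of the parallelepiped spanned by the vectors. Let $H(k,\kappa)$ be the statement that there are nonoverlapping intervals, of total length at least $\kappa L$, each carrying a $(k,\kappa)$-frame.

With $\kappa_1:=2^{-7}(4m)^{-m}$, the hypothesis gives $H(1,\kappa_1)$. No frame has $k=m+1$. It therefore suffices to prove, for $k\le m$ and $\kappa\le\kappa_1$, that
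$$H(k,\kappa)\ \Longrightarrow\ D\ge\kappa^{19}L\ \text{ or }\ H(k+1,\kappa^{19}).\tag{14}$$

*Grouping.* Put $\sigma:=\kappa^5$. Call a family of frames *flat* if all its vectors lie within distance $\sigma$ of one $k$-dimensional subspace. A single frame is flat. Scan the intervals in order, and close a group as soon as it ceases to be flat. Only the last group can be flat.

For each group, let $J$ be the smallest interval containing it. Call the group *dense* if its intervals have total length at least $\kappa|J|/2$. The lengths $|J|$ of the dense groups sum to at least $\kappa L/2$.

Fix a dense group, with $J=[a,b]$. Either its last interval or the family of its other intervals has total length at least $\kappa|J|/4$, and both are flat. Let $V$ be the subspace associated with that subfamily, $\pi$ the orthogonal projection onto $V$, and $B_V$ the unit ball of $V$.

*Averaging.* For $v\in B_V$ and $t\in J$, define
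$$\psi_t(v):=\sigma|[a,t]|+\min_{w\perp V,\ |w|\le\sigma}\big\{h_t(v+w)-\langle w,q_t\rangle\big\}.$$
This is nondecreasing in $t$, because $h_t$ is nondecreasing and $|w|\le\sigma$.

Take an interval $I=[a',b']$ of the subfamily, with frame $(u_i)$ and index $t$. Let $u=\sum_i\tau_iu_i$ with $\tau_i\in[1/(2k),1/k]$, and let $v=\pi u$. Sublinearity gives $h_{a'}(u)\le\langle u,q_t\rangle-\kappa|I|/2$. The choice $w=u-v$ is admissible, so
$$\psi_{a'}(v)+\kappa|I|/2\le\sigma|[a,t]|+\langle v,q_t\rangle\le\psi_t(v)\le\psi_{b'}(v).$$
These vectors $v$ fill a volume of at least $(2k)^{-k}(\kappa-k\sigma)\ge(2k)^{-k}\kappa/2$. Since $B_V$ has volume at most $2^k$, they fill at least a fraction $64\kappa^2$ of it. Summing over the subfamily, the mean of $\psi_b-\psi_a$ on $B_V$ is at least $8\kappa^4|J|$.

*Extracting $k$ vectors.* For $v\in B_V$, let $w$ attain the minimum defining $\psi_a(v)$, and put $u:=v+w$. Then $|u|\le2$ and
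$$\psi_b(v)-\psi_a(v)\le2\sigma|J|+h_b(u)-h_a(u)\le4|J|.$$
Hence $\psi_b-\psi_a\ge4\kappa^4|J|$ on at least a fraction $\kappa^4$ of $B_V$. On that set, $h_b(u)-h_a(u)\ge3\kappa^4|J|$.

The points indexed by $J$ admit a $\kappa^4|J|$-net consisting of at most $2\kappa^{-4}$ of them. For some net point $q_t$, the compact set
$$U:=\{u\mid |u|\le2,\ \langle u,q_t\rangle\ge h_a(u)+\kappa^4|J|\}$$
therefore projects onto at least a fraction $\kappa^8/2$ of $B_V$. Thus $\pi U$ has volume at least $k^{-k}\kappa^8/2$.

Choose $k$ vectors of $\pi U$ with maximal absolute determinant. By Cramer's rule, every point of $\pi U$ has coordinates in $[-1,1]$ in this basis. The determinant is thus at least $2^{-k}$ times the volume of $\pi U$. Lifting these vectors to $U$ and halving them gives $u_1,\dots,u_k$ in the unit ball with
$$|u_1\wedge\dots\wedge u_k|\ge(4k)^{-k}\kappa^8/2\ge\kappa^9,\qquad\langle u_i,q_t\rangle\ge h_a(u_i)+\kappa^4|J|/2.\tag{15}$$
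In particular, $D\ge\kappa^4|J|/2$.

*Adding one vector.* If some dense group has $|J|\ge\kappa L/4$, the first alternative of (14) follows. Otherwise, the lengths $|J|$ of the dense groups that are not flat sum to at least $\kappa L/4$.

Each such group contains a frame vector $n$ at distance more than $\sigma$ from the span of the vectors in (15). The frame inequality for $n$ implies $\langle n,q_t\rangle\ge h_a(n)-|J|$. Hence $u_{k+1}:=\frac12(u_1+\kappa^4n/4)$ lies in the unit ball and satisfies
$$\langle u_{k+1},q_t\rangle\ge h_a(u_{k+1})+\kappa^4|J|/8,\qquad|u_1\wedge\dots\wedge u_{k+1}|\ge\kappa^{18}/8.$$
This is a $(k+1,\kappa^{19})$-frame on $J$, and (14) follows. ∎

### B. Length Versus Initial Distance

The hypothesis below is the strong descent condition of [17].

**Lemma 7.** *Let $F$ be convex and differentiable on $\mathbb R^m$, with a minimizer $\theta^\star$. Suppose that*
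$$F(\theta^t)-F(\theta^{t+1})\ge\tfrac12|\nabla F(\theta^t)|\,|\theta^{t+1}-\theta^t|\tag{16}$$
*for all $t$, and that $\theta^{t+1}=\theta^t$ whenever $\nabla F(\theta^t)=0$. Then the sequence has length at most $e^{4\Lambda_m}|\theta^0-\theta^\star|$.*

*Proof.* Assume $\theta^\star=0$. Consider a finite initial part of the sequence and delete repeated terms. If any step remains, then $\theta^0\neq0$. Let $l_t:=|\theta^{t+1}-\theta^t|$, and let $n_t$ be the normalized gradient at $\theta^t$. By convexity and (16), $\langle n_t,\theta^t-p\rangle\ge l_t/2$ for every $p$ in the convex hull of $0$ and the later points.

Let $r_t:=\max_{j\le t}|\theta^j|$ and $q_t:=\theta^t/r_t$. For $j>t$, the point $r_tq_j$ lies between $0$ and $\theta^j$. Hence
$$\langle n_t,q_t-q_j\rangle\ge l_t/(2r_t).$$
Also, $q_{t+1}$ is the projection of $\theta^{t+1}/r_t$ onto the unit ball. Consequently,
$$l_t/(2r_t)\le|q_{t+1}-q_t|\le l_t/r_t.$$
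Lemma 6 applies to the reversed sequence $(q_t)$, whose diameter is at most $2$. It yields $\sum_tl_t/r_t\le4\Lambda_m$.

Finally, $E_t:=|\theta^0|+\sum_{j<t}l_j$ is at least $r_t$. Thus $E_{t+1}\le E_t(1+l_t/r_t)$, and $E_t\le e^{4\Lambda_m}|\theta^0|$. ∎

### C. The Interconnection Between $\theta$ and $\eta$

Let $w=0$. Here $c\ge1$ denotes constants that depend only on $(A,B,C)$. Define
$$g:=\nabla F(\theta),\qquad M:=(I-A)^{-1}B,\qquad\Psi(\theta):=SS^\top\Phi(\mathbf 1\theta),\qquad\zeta:=\eta+\gamma M\Psi(\theta).$$
By (P3), $x=\mathbf 1\theta+C\zeta$. Using $M=AM+B$ and $\Psi(\theta)=\Phi(\mathbf 1\theta)-\mathbf 1g$, we obtain
$$\zeta^+=A\zeta-\gamma B\mathbf 1g-\gamma B\big(\Phi(x)-\Phi(\mathbf 1\theta)\big)+\gamma M\big(\Psi(\theta^+)-\Psi(\theta)\big).$$
A Lyapunov matrix for $A$ gives a norm with $\|A\zeta\|\le(1-\lambda)\|\zeta\|$ for some $\lambda\in(0,1)$. Scale it so that $\|B\mathbf 1u\|\le\lambda|u|/8$ for all $u$. These choices do not depend on $m$.

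Write $y:=\|\zeta\|$, $v:=\gamma|g|$, $d:=\theta^+-\theta$ and $\epsilon:=\gamma\ell$. Assumption 1 gives
$$|d+\gamma g|\le c\epsilon y,\qquad y^+\le(1-\lambda)y+\tfrac\lambda8v+c\epsilon(y+|d|),\qquad v^+\ge v-\epsilon|d|.$$
With this $c$, set $\epsilon^\star:=\lambda/(16c)$. For $\epsilon\le\epsilon^\star$, it follows that
$$|d+\gamma g|\le y/16,\qquad y^+\le(1-\lambda/2)y+\lambda v/4.\tag{17}$$

While $y>v$, (17) gives $y^+\le(1-\lambda/4)y$ and $|d|\le2y$. The sum of $y+|d|$ over this initial phase, which may last forever, is at most $12y^0/\lambda$.

Once $y\le v$, this inequality persists, because $y^+\le(1-\lambda/4)v\le(1-2\epsilon)v\le v^+$. In this second phase, $\frac{15}{16}v\le|d|\le\frac{17}{16}v$ and
$$F(\theta)-F(\theta^+)\ge\tfrac{15}{16}|g|v-\tfrac\ell2|d|^2\ge\tfrac12|g||d|.$$
So Lemma 7 applies, and moreover $y\le2|d|$.

The map $s\mapsto\zeta$ is $c$-Lipschitz and vanishes on $\mathcal A^\star$. If $(\theta^\star,\eta^\star)$ is a point of $\mathcal A^\star$ nearest to $s^0$, then $y^0+|\theta^0-\theta^\star|\le c|s^0|_{\mathcal A^\star}$. Combining the two phases gives
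$$W(s^0):=\sum_{t\ge0}(y^t+|d^t|)\le c\,e^{4\Lambda_m}|s^0|_{\mathcal A^\star}.\tag{18}$$
Since $|s^+-s|\le c(|d|+y+y^+)$, the solution has length at most $cW(s^0)$. It therefore converges. By (17) and (18), its limit has $\zeta=0$ and $g=0$, so it belongs to $\mathcal A^\star$. This proves the first statement of Theorem 2.

Under Assumption 2, the decrease of $F$ in the second phase bounds the growth of $|\theta-\theta^\star|$ by the factor $\sqrt{\ell/\mu_F}$. Together with $y\le v\le\epsilon|\theta-\theta^\star|$, this gives the dimension-free bound mentioned in Section II-D.

### D. The Effect of Perturbations

Under Assumption 2, $\mathcal A^\star$ is a single point and $|\theta-\theta^\star|\le v/(\gamma\mu_F)$. By (17) and (18), there is $c'>1$, now depending also on $\gamma$ and on the costs, such that
$$W(s)\le c'(y+|d|)=c'\big(W(s)-W(s^+)\big).$$
Thus $W$ decays geometrically along unperturbed solutions. Since $|s|_{\mathcal A^\star}\le cW(s)$, these solutions satisfy
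$$|s^t|_{\mathcal A^\star}\le\alpha_0(1-1/c')^t|s^0|_{\mathcal A^\star},\qquad\alpha_0:=c\,e^{4\Lambda_m}.$$

Choose an integer $\tau$ with $\alpha_0(1-1/c')^\tau\le1/2$. The update map is globally Lipschitz. Hence, over at most $\tau$ steps, perturbations bounded by $\bar w$ displace a solution by at most $\rho_0\bar w$, for some $\rho_0$. Iterating over windows of $\tau$ steps gives
$$|s^t|_{\mathcal A^\star}\le\alpha_02^{-\lfloor t/\tau\rfloor}|s^0|_{\mathcal A^\star}+(2\alpha_0+1)\rho_0\max_{k<t}|w^k|.$$
This implies (2) with $\alpha=2\alpha_0$ and $\mu=2^{-1/\tau}$, and completes the proof of Theorem 2. ∎

## VI. Illustrative Example

The convergence in Theorem 2 fails in infinite dimension. Fix any $\gamma,\ell>0$ and any algorithm satisfying (P1) and (P2), for instance (3) with two agents.

For each $j\ge1$, Theorem 1 gives costs $f_{i,j}$ for which every estimate grows by a factor of at least $4^j$. Normalize $f_{i,j}(0)=0$. The rescaling $f\mapsto r^2f(\cdot/r)$ preserves $\ell$, so we may take the $j$th initial point to have norm $2^{-j}$.

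On the Hilbert direct sum of these spaces, let $f_i(\theta):=\sum_jf_{i,j}(\theta_j)$. The series converges because $|f_{i,j}(\theta_j)|\le\ell|\theta_j|^2/2$. The gradients are $\ell$-Lipschitz, and the global cost is strictly convex with minimizer $0$. The blocks evolve independently, and the $j$th block of each estimate reaches norm $2^j$. Every agent's estimate is therefore unbounded, although there is no perturbation.

## VII. Conclusions

The stepsize in the ISS theorem of [1] can be made independent of the convexity modulus while the overshoot remains bounded uniformly over the costs. The best such bound is triply exponential in the dimension of the decision variable. The same holds for every algorithm (4) satisfying (P1)–(P3), including the Gradient Tracking. The two constants in (5) do not match. The lower bound does not cover nonlinear algorithms or time-varying stepsizes.
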